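# A Short Proof of Model Collapse in Linear Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that is retrained on its own samples can degenerate, a phenomenon known as *model collapse (MC)*. The main theorem of Zhu, Wang, Ding, Qu and Zhu (2024) states that a linear Denoising Autoencoder (DAE) retrained in this way tends to zero geometrically, with high probability. Their argument solves the training problem, tracks the top eigenvalue of the solution, and invokes a random matrix theorem in every round. We prove the theorem without any of these steps. The only property of training that we use is that rescaling the learned map cannot lower its loss. Cauchy–Schwarz, the binomial theorem and the maximal inequality for supermartingales then finish the proof. The argument covers every dimension and hidden width, and gives the bound for all generations on a single event. It also avoids a one-step estimate in the original argument that is false in general.

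## 1 Introduction

Synthetic samples increasingly enter training sets, and models trained on them can deteriorate from one generation to the next (Shumailov et al., 2024; Alemohammad et al., 2024). In the Reflow procedure of Rectified Flow (Liu et al., 2023), this feedback is deliberate. Zhu et al. (2024) model it by a linear DAE $W_2W_1$. The DAE is first trained at noise level $\sigma$ on a data matrix $X$ with $n$ columns, and is then repeatedly retrained on its own outputs. Their Theorem 4.2 states that if the generation noise satisfies $\hat\sigma\le C\sigma$ for a suitable universal constant $C$, then

$$
\|W_2^jW_1^j\|^2\le\frac{\|X\|^2}{\sigma^2}\left(\frac{\|X\|^2}{\|X\|^2+\sigma^2}\right)^{j-1}
\quad\text{with probability at least }1-2je^{-n}. \tag{1}
$$

Since (1) concerns spectral norms of random matrices, spectral tools look unavoidable. This paper asks: *Can collapse be proved without computing the learned model and without bounding the norm of the noise matrix?*

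**Contribution.** We show that it can.

- **An elementary proof.** We prove (1) with $C=1/4$ by following one scalar, the sum of squares of the data. The complete proof is the three steps of Appendix A.1. Table 1 compares its ingredients with those of the original.
- **A stronger conclusion from the same proof.** The bound holds for all $j$ simultaneously with probability at least $1-e^{-n^2}$. By contrast, the probability in (1) is vacuous once $j\ge e^n/2$.

| | Zhu et al. (2024) | This paper |
|---|---|---|
| Training | Closed-form minimizer and its eigenvalues | Derivative of a quadratic in one variable |
| Noise | Singular value theorem for sub-Gaussian matrices | Binomial expansion for one Gaussian variable |
| Iteration | Induction with a union bound | One maximal inequality |
| Hidden width | Closed form ignores the bottleneck | Arbitrary |

*Table 1: Ingredients of the two arguments.*

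## 2 Related Work

### 2.1 Model Collapse in Generative Models

The closest work is Zhu et al. (2024). The model, the bound (1), and the explanation of collapse by the regularizing effect of noise are theirs. We know of no proof of (1) by other authors. A proceedings version of their paper (Zhu et al., 2026) also announces geometric decay. We have seen only its abstract, so our comparisons refer to the arXiv text.

That input noise acts as a ridge penalty is classical (Bishop, 1995), and Pretorius et al. (2018) study this effect for linear DAEs. Mobahi et al. (2020) show that repeated self-distillation of a regularized regression collapses to zero. Khelifa et al. (2026) identify the limit of a different recursion, in which diffusion models are retrained with a share of fresh data.

### 2.2 Martingale and Moment Methods

Martingales have been used to prove MC for Gaussian and discrete estimation and for empirical resampling (Alemohammad et al., 2024; Suresh et al., 2025; Borkar, 2025). Our Gaussian moment estimate is a slightly weakened degree-one case of hypercontractivity (Bonami, 1970; Nelson, 1973), which we prove directly. Iterating an $L^p$ estimate in which centered noise costs only its square is a standard technique. Huang et al. (2022) use it for products of random matrices. Our addition is the observation that optimality under rescaling supplies exactly the contraction that this technique needs.

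## 3 Preliminaries

### 3.1 Linear Denoising Autoencoders

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A linear DAE is a map $\Phi=W_2W_1$ with $W_2\in\mathbb R^{d\times d'}$ and $W_1\in\mathbb R^{d'\times d}$. For data $Y=[y_1\ \cdots\ y_n]$ and $\sigma>0$, the training loss (Zhu et al., 2024, equation 8) is

$$
\mathcal L_Y(\Phi)=\sum_{i=1}^n\mathbb E_{z\sim\mathcal N(0,\sigma^2I)}\|\Phi(y_i+z)-y_i\|^2
=\|\Phi Y-Y\|_F^2+n\sigma^2\|\Phi\|_F^2. \tag{2}
$$

The second equality holds because $\mathbb Ez=0$ and $\mathbb E\|\Phi z\|^2=\sigma^2\|\Phi\|_F^2$.

### 3.2 The Maximal Inequality

If $(Z_j)_{j\ge1}$ is a nonnegative supermartingale and $c>0$, then (Ville, 1939)

$$
\mathbb P\Big(\sup_j Z_j>c\Big)\le \frac{\mathbb EZ_1}{c}. \tag{3}
$$

Indeed, if $T$ is the first time that $Z_j>c$, then $c\,\mathbb P(T\le m)\le\mathbb EZ_{\min(T,m)}\le\mathbb EZ_1$ for every $m$.

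## 4 Theoretical Analysis of Model Collapse

### 4.1 Analysis of the Recursively Trained DAE

We first recall the training loop of Zhu et al. (2024).

**Definition 4.1 (Self-consuming loop).** Fix $X_1=X\in\mathbb R^{d\times n}$. Round $j\ge1$ has two steps.

1. *Fit.* Let $\Phi_j=W_2^jW_1^j$ minimize $\mathcal L_{X_j}$, with ties broken by any measurable rule.
2. *Generate.* Set $X_{j+1}=\Phi_j(X_j+E_j)$, where $E_j$ has fresh independent $\mathcal N(0,\hat\sigma^2/n^2)$ entries.

The matrix $X$ is arbitrary. Random initial data, including the Gaussian subspace data of Zhu et al., are covered by conditioning on $X$. Throughout, put

$$
\tau=\frac{\|X\|^2}{\sigma^2},\qquad q=\frac{\tau}{\tau+1},
$$

so that the right-hand side of (1) is $\tau q^{j-1}$.

> **Theorem 4.2.** In Definition 4.1, let $d,d',n\ge1$ be arbitrary and let $\hat\sigma\le\sigma/4$. With probability at least $1-e^{-n^2}$,
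> $$
> \|W_2^jW_1^j\|_F^2\le\frac38\,\tau q^{j-1}\qquad\text{for all }j\ge1 .
> $$

Theorem 4.2 implies (1), because $\|\cdot\|\le\|\cdot\|_F$ and $e^{-n^2}\le2je^{-n}$.

The proof is in Appendix A.1, and its idea is as follows. The next data set is the sum of a signal $\Phi_jX_j$ and a noise term $\Phi_jE_j$. Their sizes are governed by $\|\Phi_jX_j\|_F^2$ and $\|\Phi_j\|_F^2$, which are the two quadratic terms of the loss (2). Comparing $\Phi_j$ with its scalar multiples therefore controls both at once.

**Remark 4.3 (Larger noise).** The proof gives failure probability at most $(2/3)^p$ for any positive integer $p$ with $4p\hat\sigma^2\le n^2\sigma^2$. Taking $p=3n$ shows that (1) holds with any prescribed constant $C$ once $n\ge12C^2$.

### 4.2 Does the Normalization Matter?

The appendix of Zhu et al. (2024) differs from their stated theorem in two ways. It expands (2) with penalty $\sigma^2$ in place of $n\sigma^2$, and so works with $\Phi_j=X_jX_j^\top(X_jX_j^\top+\sigma^2I)^{-1}$. It also aims at (1) without the square on the left. This variant is not needed for their theorem, but our method proves it too, at the cost of a finite net.

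> **Proposition 4.4.** Replace the fitting step of Definition 4.1 by any measurable rule satisfying
> $$
> \operatorname{rank}\Phi_j\le n,\qquad \|\Phi_j\|\le\frac{\|X_j\|^2}{\|X_j\|^2+\sigma^2}.
> $$
> If $\hat\sigma\le\sigma/50$, then with probability at least $1-e^{-n}$ we have $\|\Phi_j\|\le\tau q^{j-1}$ for all $j\ge1$.

The hypotheses hold for either penalty and every hidden width. Appendix A.3 verifies this and proves the proposition.

## 5 Conclusion

Geometric collapse of the linear DAE follows from optimality in a single direction, that of rescaling the learned map. Our results concern the purely synthetic linear loop. They make no claim about nonlinear Rectified Flow or about training with added real data.

## Impact Statement

This paper simplifies the analysis of an existing model and introduces no new generative method.

# Appendix

## A Proofs and Formulations

### A.1 Proof of Theorem 4.2

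If $X=0$, every $\Phi_j$ vanishes, so assume $X\ne0$. Multiplying $X,\sigma,\hat\sigma$ by a common factor changes neither $\Phi_j$ nor $\tau$, so assume $n\sigma^2=1$. Put $a_j=\|X_j\|_F^2$. Since $X$ has $n$ columns, $a_1\le n\|X\|^2=\tau$.

**Step 1: Fit.** Fix $j$, and write $a=a_j$, $u=\|\Phi_jX_j\|_F^2$ and $v=\|\Phi_j\|_F^2$. Every multiple $t\Phi_j=(tW_2^j)W_1^j$ is a DAE of the same width. Hence the quadratic

$$
\mathcal L_{X_j}(t\Phi_j)=t^2(u+v)-2t\langle\Phi_jX_j,X_j\rangle+a
$$

is minimized at $t=1$, and so $u+v=\langle\Phi_jX_j,X_j\rangle$. Cauchy–Schwarz gives both $(u+v)^2\le ua$ and $u\le va$. It follows that

$$
v\le\frac a4,\qquad u+\frac v2\le\frac{a}{a+3/2}\cdot a. \tag{4}
$$

Indeed, if $u=0$ then $v=0$ and (4) is trivial. Otherwise divide by $u$ in $4uv\le(u+v)^2\le ua$ and in

$$
\Big(u+\frac v2\Big)\,u\Big(1+\frac3{2a}\Big)\le\Big(u+\frac v2\Big)\Big(u+\frac{3v}2\Big)\le(u+v)^2\le ua .
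$$

**Step 2: Generate.** For $y\sim\mathcal N(m,s^2)$ and an integer $p\ge1$,

$$
\mathbb Ey^{2p}=\sum_{k=0}^p\binom{2p}{2k}(2k-1)!!\;m^{2p-2k}s^{2k}\le(m^2+2ps^2)^p,
$$

because $\binom{2p}{2k}(2k-1)!!=\binom pk\prod_{i=1}^k(2p-2i+1)\le\binom pk(2p)^k$. Now let $Y$ be any matrix with Gaussian entries. Summing its squared entries by the triangle inequality in $L^p$ gives

$$
\big(\mathbb E\|Y\|_F^{2p}\big)^{1/p}\le\|\mathbb EY\|_F^2+2p\,\mathbb E\|Y-\mathbb EY\|_F^2. \tag{5}
$$

Let $\mathbb E_j$ denote expectation given everything before $E_j$ is drawn. Under this conditioning, $X_{j+1}$ is Gaussian with mean $\Phi_jX_j$, and $\mathbb E_j\|\Phi_jE_j\|_F^2=\hat\sigma^2v/n$. Take $p=4n^2$, so that $2p\hat\sigma^2/n\le n\sigma^2/2=1/2$. Then (5) and (4) give

$$
\big(\mathbb E_j\,a_{j+1}^p\big)^{1/p}\le u+\frac v2\le\kappa_ja_j,
\qquad\text{where }\ \kappa_j=\max\Big\{q,\ \frac{a_j}{a_j+3/2}\Big\}\in(0,1). \tag{6}
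$$

**Step 3: Iterate.** Let $M_j=a_j/(\kappa_1\cdots\kappa_{j-1})$. By (6), $(M_j^p)$ is a nonnegative supermartingale, and $M_1\le\tau$. By (3), outside an event of probability at most $(2/3)^p\le e^{-n^2}$,

$$
a_j\le M_j\le\tfrac32\tau\qquad\text{for all }j .
$$

On this event $a_j/(a_j+3/2)\le\tau/(\tau+1)=q$, so every $\kappa_j$ equals $q$. The first inequality of (4) now yields

$$
\|\Phi_j\|_F^2\le\frac{a_j}4=\frac{M_j\,q^{j-1}}4\le\frac38\,\tau q^{j-1}. \qquad\blacksquare
$$

### A.2 The Gap in the Round-by-Round Argument

This subsection is not used in any proof. It explains why Step 2 averages over the noise.

Appendix A.1 of Zhu et al. (2024) cites Theorem 4.6.1 of Vershynin (2018) for the claim that, with probability at least $1-2e^{-n}$,

$$
\|X_{j+1}\|^2\le\|\Phi_j\|^2\big(\|X_j\|^2+C\hat\sigma^2\big). \tag{7}
$$

This estimate omits the cross term between data and noise. Take $d=j=1$, $n\ge2$, $X\neq0$ and $\hat\sigma>0$. Then $\Phi_1$ is a positive scalar, and (7) reads

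$$
2\langle X,E_1\rangle+\|E_1\|^2\le C\hat\sigma^2 .
$$

Since $\langle X,E_1\rangle\sim\mathcal N(0,\|X\|^2\hat\sigma^2/n^2)$, this fails with probability at least $\mathbb P\big(g>Cn\hat\sigma/(2\|X\|)\big)$, where $g$ is standard normal. Let $\sigma\to0$ with $X$ and $\hat\sigma/\sigma$ fixed. For every $C$, this lower bound tends to $1/2$, which exceeds $2e^{-n}$.

In the same limit, $\Phi_1=1-O(\sigma^2)$ under either penalty, while the cross term has order $\sigma$. Thus $\mathbb P(\|X_2\|>\|X_1\|)\to1/2$. A single round therefore need not shrink the data with high probability, although by (6) it does shrink them in conditional $L^p$ norm.

### A.3 Proof of Proposition 4.4

**The hypotheses hold for trained DAEs.** Let $\Phi$ minimize $\|\Phi Y-Y\|_F^2+\rho\|\Phi\|_F^2$ over matrices of rank at most $d'$, where $\rho\ge\sigma^2$. Let $P$ be the orthogonal projector onto its range. Then $\Phi$ is also the minimizer over the linear space $\{\Psi:P\Psi=\Psi\}$. The normal equations give $\Phi=PYY^\top(YY^\top+\rho I)^{-1}$, which has the required rank and norm.

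**Proof of the proposition.** As before, assume $X\ne0$. This time rescale so that $\sigma=1$, and put

$$
a_j=\|X_j\|^2,\qquad \phi_j=\frac{a_j}{1+a_j},\qquad b_j=\tau q^{j-1},\qquad p=200n .
$$

By the volume bound, the unit sphere of $\mathbb R^n$ has a $\frac1{50}$-net $S$ with $|S|\le101^n$. Every $d\times n$ matrix $Y$ then satisfies $\|Y\|\le\frac{50}{49}\max_{w\in S}\|Yw\|$ (Vershynin, 2018, Corollary 4.2.13 and Lemma 4.4.1). Define

$$
N_j=\Big(\frac1{|S|}\sum_{w\in S}\|X_jw\|^{2p}\Big)^{1/p},
\qquad\text{so that}\qquad
N_j\le a_j\le\Big(\frac{50}{49}\Big)^2101^{1/200}N_j\le1.07\,N_j .
$$

For $w\in S$, the rank and norm hypotheses give

$$
2p\,\mathbb E_j\|\Phi_jE_jw\|^2=\frac{2p\hat\sigma^2}{n^2}\|\Phi_j\|_F^2\le400\,\hat\sigma^2\phi_j^2\le0.16\,\phi_j^2 .
$$

By (5), $\mathbb E_j\|X_{j+1}w\|^{2p}\le\phi_j^{2p}(\|X_jw\|^2+0.16)^p$. Average over $w$, apply the triangle inequality in $L^p(S)$, and use $0.16\,a_j\le N_j/4$. This gives

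$$
\big(\mathbb E_jN_{j+1}^p\big)^{1/p}\le\phi_j^2(N_j+0.16)\le h(a_j)N_j,
\qquad
h(a)=\frac a{1+a}\cdot\frac{a+1/4}{1+a}\le\frac a{a+7/4}.
$$

Set $\kappa_j=\max\{0.9q,\,h(a_j)\}\in(0,1)$, and apply (3) to the supermartingale $\big(N_j/(\kappa_1\cdots\kappa_{j-1})\big)^p$. With probability at least $1-e^{-n}$,

$$
a_j\le1.07\,e^{1/200}\,\tau\,\kappa_1\cdots\kappa_{j-1}\le1.1\,\tau\,\kappa_1\cdots\kappa_{j-1}\qquad\text{for all }j. \tag{8}
$$

On this event $a_j\le1.1\tau$, so $\kappa_j\le q$, and hence $a_j\le1.1\,b_j$ for all $j$.

It remains to remove the factor $1.1$. Since $\|\Phi_j\|\le\min\{1,a_j\}$ and $a_1=b_1$, we may assume $j\ge2$ and $b_j<1$. Then $b_{j-1}\le\min\{\tau,1+1/\tau\}\le2$, so $a_{j-1}\le\min\{1.1\tau,\,2.2\}$. Both factors of $h$ are increasing, and therefore

$$
h(a_{j-1})\le1.1\,q\cdot\frac{2.45}{3.2}<0.9\,q .
$$

Thus $\kappa_{j-1}=0.9q$, and (8) gives $\|\Phi_j\|\le a_j\le0.99\,b_j$. $\qquad\blacksquare$
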